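\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OT}{\mathrm{OT}}

\title{A short proof of the convergence of the Sinkhorn Riemannian metric for finitely supported measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sinkhorn Riemannian metric is the second-order term of the Sinkhorn divergence between two nearby measures. Mordant and Xu showed that, for finitely many moving atoms with fixed masses, it converges exponentially fast to the Wasserstein-2 metric as the regularization vanishes, and that the same holds for all of its derivatives. We give a short and elementary proof of both results. The difference between the two metrics is a sum over the off-diagonal entries of the optimal plan and of its first derivative, and one application of the Cauchy--Schwarz inequality bounds this sum. The argument needs no reproducing kernels, spectral information or pseudo-inverses. It also lowers the leading constant in the error bound from $6$ to $2$, which is optimal.
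\end{abstract}

\section{Introduction}

Adding an entropy penalty to optimal transport gives a problem that is smoother and cheaper to solve \cite{cuturi,peyre}. For probability measures $\mu,\nu$ on a compact set $\X\subset\R^d$ and $\eps>0$, its value is
\[
\OT_\eps(\mu,\nu):=\min_{\pi}\int\|x-y\|^2\,d\pi(x,y)+\eps\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu),
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. Subtracting the self-transport costs gives the \emph{Sinkhorn divergence} \cite{genevay,feydy}
\[
S_\eps(\mu,\nu):=\OT_\eps(\mu,\nu)-\tfrac12\OT_\eps(\mu,\mu)-\tfrac12\OT_\eps(\nu,\nu).
\]
Along a regular path of measures, the limit of $S_\eps(\mu_0,\mu_t)/t^2$ as $t\to0$ is a quadratic form in the initial velocity. This form is the \emph{Sinkhorn Riemannian metric} $g^\eps$, which was used by Shen et al.\ \cite{shen} and studied in depth by Lavenant et al.\ \cite{lavenant}. Its unregularized counterpart is Otto's metric $g^0$ on Wasserstein-2 space \cite{otto}.

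A formal computation in \cite{lavenant} suggests that $g^\eps\to g^0$ as $\eps\to0$. The first rigorous result is due to Mordant and Xu \cite{mx}, whose setting we keep.

\begin{assumption}\label{assump}
The masses $a_1,\dots,a_N$ are positive and sum to $1$, the set $U\subset\R^m$ is open, and $\iota=(\iota_1,\dots,\iota_N)\colon U\to\X^N$ is a smooth embedding whose $N$ components are pairwise distinct at every point. The measures under study are
\[
\mu_p:=\sum_{k=1}^N a_k\delta_{\iota_k(p)},\qquad p\in U.
\]
\end{assumption}

Viewing $g^\eps$ and $g^0$ as metrics on $U$, Mordant and Xu prove an explicit, exponentially small bound on $g^\eps-g^0$ \cite[Theorem 3.1]{mx}, and then extend it to derivatives of every order \cite[Theorem 4.1]{mx}. They start from an operator formula for $g^\eps$ obtained in \cite{lavenant}. That formula contains the inverse of $I-K^2$, where $K$ is a Markov matrix with an exponentially small spectral gap, and most of their work goes into controlling this inverse. Xu \cite{xu} has since adapted the same method to measures with bounded density and finite Fisher information. We know of no other proof under Assumption~\ref{assump}.

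In this note we prove both theorems of \cite{mx} directly from the definition of $S_\eps$. The masses are fixed, so every derivative of the optimal plan has zero row and column sums. Summing against such a matrix removes the dual potentials from any identity in which they occur. We therefore never solve for their derivatives, and the inverse of $I-K^2$ does not arise.

The individual tools are known. The expression of $g^\eps$ as a mixed second derivative of $\OT_\eps$ comes from \cite[Section 3]{lavenant} and is applied to Gaussian measures in \cite{blz}. The formula for the first derivative of $\OT_\eps$ is standard \cite[Section 9.1]{peyre}. The energy identity \eqref{eq:energy} is an infinitesimal form of a stability estimate of Eckstein and Nutz \cite[Lemma 4.5]{en}, and the orthogonality behind it also appears in \cite[proof of Proposition 8.3]{dlp}. The bound on the off-diagonal mass is taken from \cite{mx}, and Lemma~\ref{lem:gap} is an instance of a classical fact about weighted least squares \cite{stewart,todd,vavasis}. Our contribution is the formula \eqref{eq:formula} for $g^\eps-g^0$, together with the observation that it lets these tools prove both theorems. We prove each tool in the form that we need.

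Section~\ref{sec:prelim} recalls the form of the optimal plan and sets up notation. Section~\ref{sec:conv} contains the proof of the main theorem, and Section~\ref{sec:derivs} treats the derivatives.

\section{Preliminaries}\label{sec:prelim}

\subsection{The optimal plan}

Fix $\eps>0$. For $p,q\in U$, let
\[
M_{kl}(p,q):=\|\iota_k(p)-\iota_l(q)\|^2,\qquad \Phi(p,q):=\OT_\eps(\mu_p,\mu_q)=\Phi(q,p).
\]
A coupling of $\mu_p$ and $\mu_q$ is a non-negative $N\times N$ matrix whose row sums and column sums are both $(a_1,\dots,a_N)$. Hence
\begin{equation}\label{eq:primal}
\Phi=\min_\pi\sum_{k,l}\pi_{kl}\left(M_{kl}+\eps\log\pi_{kl}\right)-2\eps\sum_k a_k\log a_k .
\end{equation}
The only result on optimal transport that we quote is the Lagrange condition for this strictly convex problem \cite[Section 4.2]{peyre}: the minimizer $\pi=\pi(p,q)$ is unique, and it is the only coupling with positive entries such that
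\begin{equation}\label{eq:gibbs}
\eps\log\pi_{kl}=f_k+h_l-M_{kl}\qquad\text{for some } f,h\in\R^N .
\end{equation}

With the normalization $h_N=0$, the potentials $f,h$ are smooth in $(p,q)$, and hence so are $\pi$ and $\Phi$. Indeed, the marginal constraints (the last of which is redundant) say that $(f,h)$ is a critical point of $\eps\sum_{k,l}e^{(f_k+h_l-M_{kl})/\eps}-\sum_k a_k(f_k+h_k)$ on $\{h_N=0\}$. The Hessian of this function is $(u,w)\mapsto\eps^{-1}\sum_{k,l}\pi_{kl}(u_k+w_l)^2$. It is positive definite on $\{w_N=0\}$, so the implicit function theorem applies.

The marginals of $\pi$ do not depend on $(p,q)$. Thus every partial derivative $\partial^\beta\pi$ of order $|\beta|\ge1$ in these $2m$ variables has zero row and column sums, that is,
\begin{equation}\label{eq:zero}
\sum_{k,l}(\partial^\beta\pi_{kl})\,(u_k+w_l)=0\qquad\text{for all }u,w\in\R^N .
\end{equation}

\subsection{Notation and assumptions}

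Assumption~\ref{assump} is in force throughout, and our notation follows \cite{mx}. The indices $i,j\in\{1,\dots,m\}$ refer to coordinates and $k,l\in\{1,\dots,N\}$ to atoms. The velocities of the atoms are $v_{k,i}:=\partial\iota_k/\partial p_i$. The two metrics on $U$ are given by
\[
g^0_{ij}:=\sum_k a_k\,v_{k,i}\cdot v_{k,j},\qquad
g^\eps_p(\gamma'(0),\gamma'(0)):=\lim_{t\to0}\frac{S_\eps(\mu_p,\mu_{\gamma(t)})}{t^2},
\]
where $\gamma$ is any smooth path with $\gamma(0)=p$. We write $g^\eps_{ij}(p)$ for the entries of the symmetric matrix of $g^\eps_p$. The estimates involve the continuous functions
\[
B:=\max_{k,i}\|v_{k,i}\|,\qquad D:=\max_{k,l}\|\iota_k-\iota_l\|,\qquad c:=\min_{k\ne l}\|\iota_k-\iota_l\|^2>0
\]
on $U$ (with $c=\infty$ if $N=1$), and the off-diagonal mass of the self-transport plan,
\[
\alpha^\eps(p):=\sum_{k\ne l}\pi_{kl}(p,p).
\]

\section{Convergence of the Sinkhorn Riemannian metrics}\label{sec:conv}

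The main theorem is \cite[Theorem 3.1]{mx}, with the constant $6$ in its second term replaced by $2$.

\begin{theorem}[Convergence of the metric]\label{thm:main}
For all $\eps>0$ and all $i,j$, the inequalities
\begin{equation}\label{eq:main}
\left|g^\eps_{ij}-g^0_{ij}\right|\le 2\alpha^\eps B^2+\frac{2\alpha^\eps(BD)^2}{\eps}
\end{equation}
and $\alpha^\eps\le Ne^{-c/\eps}$ hold on $U$. Consequently $g^\eps_{ij}\to g^0_{ij}$ as $\eps\to0$, uniformly on compact subsets of $U$.
\end{theorem}

The bound on $\alpha^\eps$ is \cite[Proposition 3.1]{mx}. We include its short proof for completeness.

\begin{proposition}[The off-diagonal mass]\label{prop:mass}
We have $\alpha^\eps\le Ne^{-c/\eps}$.
\end{proposition}

\begin{proof}
At $q=p$, the matrix $M$ is symmetric with zero diagonal, and $\pi$ is symmetric by uniqueness. For $k\ne l$, \eqref{eq:gibbs} gives
\[
\pi_{kl}^2=\pi_{kl}\pi_{lk}=\pi_{kk}\pi_{ll}\,e^{-2M_{kl}/\eps}\le a_ka_l\,e^{-2c/\eps}.
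\]
Take square roots, sum, and use $\big(\sum_k\sqrt{a_k}\big)^2\le N$.
\end{proof}

To obtain \eqref{eq:main}, we express $g^\eps-g^0$ through the plan and its first derivative in Section~\ref{subsec:formula}, and bound that derivative in Section~\ref{subsec:bound}.

\subsection{A formula for the difference of the metrics}\label{subsec:formula}

\begin{lemma}\label{lem:formula}
With $\pi$ and $\partial_{q_j}\pi$ evaluated at $(p,p)$ and everything else at $p$,
\begin{equation}\label{eq:formula}
g^\eps_{ij}-g^0_{ij}
=\sum_{k\ne l}\pi_{kl}\;v_{k,i}\cdot(v_{l,j}-v_{k,j})
+\sum_{k\ne l}(\partial_{q_j}\pi_{kl})\;v_{k,i}\cdot(\iota_l-\iota_k).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi_i$ be the derivative of $\Phi$ in the $i$th coordinate of its first argument, and let $F(q):=S_\eps(\mu_p,\mu_q)$. Since $\Phi$ is symmetric, $\partial_{q_i}F(q)=\Phi_i(q,p)-\Phi_i(q,q)$. So $F$ and its gradient vanish at $p$, and $g^\eps_p$ is half the Hessian of $F$ there. When we differentiate again at $q=p$, the derivatives in the first argument cancel, which leaves
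\[
g^\eps_{ij}(p)=-\tfrac12\,\partial_{q_j}\Phi_i(p,q)\big|_{q=p}.
\]
Next, \eqref{eq:primal} and \eqref{eq:gibbs} give
\[
\Phi_i=\sum_{k,l}\pi_{kl}\,\partial_{p_i}M_{kl}+\sum_{k,l}(\partial_{p_i}\pi_{kl})(f_k+h_l+\eps),
\]
and the second sum vanishes by \eqref{eq:zero}. Using $\sum_l\pi_{kl}=a_k$, we get
\begin{align*}
-\tfrac12\Phi_i(p,q)
&=\sum_{k,l}\pi_{kl}(p,q)\;v_{k,i}(p)\cdot\big(\iota_l(q)-\iota_k(p)\big)\\
&=\sum_k a_k\,v_{k,i}(p)\cdot\big(\iota_k(q)-\iota_k(p)\big)
+\sum_{k\ne l}\pi_{kl}(p,q)\;v_{k,i}(p)\cdot\big(\iota_l(q)-\iota_k(q)\big).
\end{align*}
Apply $\partial_{q_j}$ at $q=p$. The first sum gives $g^0_{ij}$, and the second gives the right-hand side of \eqref{eq:formula}.
\end{proof}

\subsection{Bounding the derivative of the plan}\label{subsec:bound}

\begin{proposition}\label{prop:sigma}
For each $j$, the quantity $\sigma:=\sum_{k\ne l}|\partial_{q_j}\pi_{kl}(p,p)|$ is at most $2\alpha^\eps BD/\eps$.
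\end{proposition}

\begin{proof}
Let a dot denote $\partial_{q_j}$ at $q=p$. By \eqref{eq:gibbs}, $\eps\dot\pi_{kl}/\pi_{kl}=\dot f_k+\dot h_l-\dot M_{kl}$. Multiply by $\dot\pi_{kl}$ and sum. The potentials drop out by \eqref{eq:zero}, so
\begin{equation}\label{eq:energy}
\eps\sum_{k,l}\frac{\dot\pi_{kl}^2}{\pi_{kl}}=-\sum_{k,l}\dot\pi_{kl}\dot M_{kl}.
\end{equation}
Now $\dot M_{kl}=2(\iota_l-\iota_k)\cdot v_{l,j}$ vanishes for $k=l$ and has absolute value at most $2BD$ otherwise. The right-hand side of \eqref{eq:energy} is therefore at most $2BD\sigma$. By Cauchy--Schwarz,
\[
\sigma^2\le\Big(\sum_{k\ne l}\pi_{kl}\Big)\Big(\sum_{k\ne l}\frac{\dot\pi_{kl}^2}{\pi_{kl}}\Big)\le\alpha^\eps\,\frac{2BD\sigma}{\eps}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In absolute value, the first sum in \eqref{eq:formula} is at most $2\alpha^\eps B^2$, and the second is at most $BD\sigma\le2\alpha^\eps(BD)^2/\eps$. This proves \eqref{eq:main}. On a compact subset of $U$, the functions $B$ and $D$ are bounded and $c$ is bounded away from $0$, so the convergence follows from Proposition~\ref{prop:mass}.
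\end{proof}

\begin{example}[The leading constant is optimal]
Take $U=(0,1)$, $\X=[-1,1]$, $a_1=a_2=\frac12$ and $\iota(p)=(-p,p)$, so that $B=1$ and $D=2p$. The marginal constraints force $\pi_{12}=\pi_{21}$ and $\pi_{11}=\pi_{22}=\frac12-\pi_{12}$. Then \eqref{eq:gibbs} gives $2\pi_{12}(p,q)=(1+e^{4pq/\eps})^{-1}$, and \eqref{eq:formula} becomes
\[
g^\eps_{11}-g^0_{11}=-2\alpha^\eps+\frac{2\alpha^\eps(1-\alpha^\eps)D^2}{\eps}.
\]
Hence the ratio of the two sides of \eqref{eq:main} tends to $1$ as $\eps\to0$.
\end{example}

\subsection{Comparison with the operator approach}

The inverse of $I-K^2$, where $K_{kl}=\pi_{kl}(p,p)/a_k$, appears when one solves the linearized marginal constraints for $\dot f$ and $\dot h$. Starting from the resulting formula, the proof in \cite{mx} splits $g^\eps$ into three terms by a computation in a reproducing kernel Hilbert space. It then writes the vectors on which the inverse acts as graph divergences of suitable edge flows. It concludes with the non-negativity of the spectrum of $K$ and a Helmholtz-type estimate \cite[Lemmas 3.1--3.5]{mx}.

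That last estimate and Proposition~\ref{prop:sigma} serve the same purpose: both are bounds in an $L^2$ norm weighted by the plan, and neither depends on the spectral gap. Here the bound comes from testing the linearized equation against $\dot\pi$, which makes the preceding steps unnecessary.

\section{Convergence of higher order derivatives}\label{sec:derivs}

Since \eqref{eq:formula} holds at every point of $U$, it can be differentiated. This recovers \cite[Theorem 4.1]{mx}. Fix $\eps_0>0$. In this section, $C_n$ stands for a positive continuous function of the values at $p$ of $\iota$ and of its partial derivatives up to order $n$. It may vary between occurrences and may depend on $n,N,m,d$ and $\eps_0$, but not on $\eps$ or on the masses.

\begin{theorem}[Convergence of the derivatives]\label{thm:derivs}
For every $n\ge1$ there is a function $C_{n+1}$ such that
\[
\left|\frac{\partial^n\big(g^\eps_{ij}-g^0_{ij}\big)}{\partial p_{i_1}\cdots\partial p_{i_n}}\right|\le\frac{C_{n+1}\,\alpha^\eps}{\eps^{n+1}}
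\]
on $U$, for all $\eps\in(0,\eps_0)$ and all indices $i,j,i_1,\dots,i_n$. In particular, every partial derivative of $g^\eps_{ij}$ converges to that of $g^0_{ij}$ as $\eps\to0$, uniformly on compact subsets of $U$.
\end{theorem}

\begin{remark}
The metric $g^0$ is positive definite because $\iota$ is an embedding. As observed in \cite{mx}, it follows that the Christoffel symbols and the curvature tensor of $g^\eps$ converge locally uniformly to those of $g^0$.
\end{remark}

The theorem rests on an entrywise bound for the derivatives of the plan. For the self-transport plan $p\mapsto\pi(p,p)$, such a bound is \cite[Proposition 4.1]{mx}. We need to let $p$ and $q$ vary separately.

\begin{proposition}[Derivatives of the plan]\label{prop:plan}
For every $n\ge1$ there is a function $C_n$ such that
\[
\left|\partial^\beta\pi_{kl}(p,p)\right|\le C_n\,\eps^{-n}\,\pi_{kl}(p,p)
\]
for all $\eps\in(0,\eps_0)$, all $k,l$, and every multi-index $\beta$ of order $n$ in the variables $(p,q)$.
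\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:derivs}]
Differentiate \eqref{eq:formula} $n$ times. Because the plan is evaluated at $(p,p)$, each $\partial/\partial p_r$ acts on it as $\partial_{p_r}+\partial_{q_r}$. By the product rule, the result is a finite sum of terms $\partial^\beta\pi_{kl}(p,p)\,P$, where $k\ne l$, $|\beta|\le n+1$, and $P$ is a polynomial, independent of $\eps$, in $\iota$ and its derivatives up to order $n+1$. By Proposition~\ref{prop:plan} and $\eps<\eps_0$, each term has absolute value at most $C_{n+1}\eps^{-n-1}\pi_{kl}(p,p)\le C_{n+1}\eps^{-n-1}\alpha^\eps$. The convergence follows from Proposition~\ref{prop:mass}.
\end{proof}

It remains to prove Proposition~\ref{prop:plan}. Weighted least-squares projections are known to be bounded independently of the weights \cite{stewart,todd}; see \cite{vavasis} for the setting of electrical networks. The case that we need has a direct proof by a standard cut argument.

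\begin{lemma}\label{lem:gap}
Let $\pi$ be an $N\times N$ matrix with positive entries, and let $\psi_{kl}=u_k-w_l+b_{kl}$ with $u,w\in\R^N$ and $|b_{kl}|\le R$. If the matrix $(\pi_{kl}\psi_{kl})$ has zero row and column sums, then $|\psi_{kl}|\le2NR$ for all $k,l$.
\end{lemma}

\begin{proof}
Sort the $2N$ numbers $u_1,\dots,u_N,w_1,\dots,w_N$. It suffices to show that consecutive numbers differ by at most $R$, since then $|u_k-w_l|\le(2N-1)R$. Suppose that $s<t$ are consecutive and $t-s>R$, and let $\chi$ be the indicator function of $[t,\infty)$. As the row and column sums vanish,
\[
\sum_{k,l}\pi_{kl}\,\psi_{kl}\,\big(\chi(u_k)-\chi(w_l)\big)=0 .
\]
If $\chi(u_k)\ne\chi(w_l)$, then $|u_k-w_l|>R$, so $\psi_{kl}$ has the sign of $u_k-w_l$ and the corresponding term is strictly positive. All other terms are zero. Therefore $\chi(u_k)=\chi(w_l)$ for all $k,l$, so $\chi$ is constant on the $2N$ numbers. This contradicts $\chi(s)\ne\chi(t)$.
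\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plan}]
Set $\psi^\beta_{kl}:=\eps^{|\beta|}\,\partial^\beta\pi_{kl}/\pi_{kl}$. We show that $|\psi^\beta_{kl}(p,p)|\le C_n$ by induction on $n=|\beta|$. If $\partial_r$ is the derivative in one of the $2m$ variables and $e_r$ is the corresponding multi-index, then
\[
\eps\,\partial_r\log\pi_{kl}=\psi^{e_r}_{kl},\qquad
\eps\,\partial_r\psi^{\beta}_{kl}=\psi^{\beta+e_r}_{kl}-\psi^{\beta}_{kl}\,\psi^{e_r}_{kl}.
\]
Iterating these rules gives $\eps^n\partial^\beta\log\pi_{kl}=\psi^\beta_{kl}+Q^\beta_{kl}$, where $Q^\beta_{kl}$ is a polynomial in the $\psi^{\beta'}_{kl}$ with $1\le|\beta'|<n$. Its coefficients depend only on $\beta$, and it is zero when $n=1$. Differentiating \eqref{eq:gibbs} thus yields
\[
\psi^\beta_{kl}=\eps^{n-1}\partial^\beta f_k+\eps^{n-1}\partial^\beta h_l+b_{kl},
\qquad b_{kl}:=-\eps^{n-1}\partial^\beta M_{kl}-Q^\beta_{kl}.
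\]
At $(p,p)$ we have $|b_{kl}|\le C_n$, by $\eps<\eps_0$ and the induction hypothesis. The matrix $(\pi_{kl}\psi^\beta_{kl})=\eps^n\partial^\beta\pi$ has zero row and column sums by \eqref{eq:zero}. Lemma~\ref{lem:gap} now gives $|\psi^\beta_{kl}(p,p)|\le2NC_n$.
\end{proof}

\section*{AI disclosure}
This note, including its proofs, was produced by an AI model (Claude).

\end{document}
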